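\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[margin=2.6cm]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}[Lemma]{Theorem}
\newtheorem{Corollary}[Lemma]{Corollary}
\newtheorem{Proposition}[Lemma]{Proposition}
\newtheorem{Remark}[Lemma]{Remark}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\sing}{\mathrm{sing}}
\newcommand{\ac}{\mathrm{ac}}
\DeclareMathOperator{\MSE}{MSE}
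\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\labelenumi}{(\alph{enumi})}
\numberwithin{equation}{section}

\begin{document}

\title{Limits to the Recovery of a log Gaussian Intensity\\ from one Cox Extremal Process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how well the realization of a stationary log Gaussian intensity can be recovered from one Cox extremal process, when the storms are bounded with bounded support and the model is known. The smallest mean squared error for the log intensity lies between the errors of two Wiener filters, which differ by at most a constant factor. In particular, exact recovery is possible if and only if the spectral measure is singular. Under a H\"older condition on the covariance, the lower bound is asymptotically attained as the scale of the intensity grows. The kernel estimator of Dirrler, Schlather and Strokorb is inconsistent in that limit.
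\end{abstract}

{\small
\noindent\textit{Keywords}: Brascamp--Lieb inequality; Cox extremal process; log Gaussian Cox process; tail $\sigma$-field; van Trees inequality; Wiener filter\\
\noindent\textit{2020 MSC}: Primary 60G70, 62M20; Secondary 60G55, 60G60}

\section{Introduction}\label{sec:intro}

A mixed moving maxima process describes a spatial extreme event as the upper envelope of storms that fall homogeneously in space \citep{smith90,schlather02}. \citet{dss} let the storms fall with a log Gaussian intensity $\Psi=\exp(W)$ instead, and showed that the resulting \emph{Cox extremal process} $Y$ is attracted to the usual max-stable model. Their inference starts by reconstructing the realization of $\Psi$ from $Y$ and the centres of the storms that contribute to it.

Their consistency result for this step requires many independent point patterns with a common intensity, and it treats $Y$ as independent of the storms. For a single observed field they propose a kernel estimator and assess it by simulation. How small the error can be made is left open. The answer cannot be read off from the theory of Poisson processes. Infinitely many storms fall in any bounded open region, but only finitely many are visible. The visible ones are dependent, and their number does not grow when $\Psi$ is multiplied by a constant.

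In this article we bound the smallest possible error from both sides, without an independence assumption. As in the theory of \citet{dss}, the storms are bounded and have bounded support. The laws of the storms and of the continuous stationary field $W$ are taken as known. Let $f$ be the density of the absolutely continuous part of the spectrum of $W$. We prove that the minimal mean squared error for $W$ at a point, given all contributing storms in $\R^d$, satisfies
\begin{align}\label{eq:intro}
\frac1{(2\pi)^d}\int\frac{f(\omega)}{1+\gamma f(\omega)}\,\d\omega\ \le\ \MSE\ \le\ \frac1{(2\pi)^d}\int\frac{f(\omega)}{1+\gamma_*f(\omega)}\,\d\omega .
\end{align}
Here $\gamma$ and $\gamma_*$ are the arithmetic and the harmonic mean of one explicit random variable, and $0<\gamma_*\le\gamma<\infty$. The constant $\gamma$ is also the mean number of contributing storms per unit volume. Thus no estimator is consistent on growing windows in any Whittle--Mat\'ern model, while some isotropic intensities with decaying correlations can be recovered exactly. Under a H\"older condition on the covariance, the lower bound becomes exact, including its constant, when $\Psi$ varies on a much larger scale than the storms. We know of no earlier lower bound, or optimal rate, for the realization of the intensity in this model.

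The likelihood of the contributing storms goes back to \citet{dombry13}. Its score is a centred sum of the kind studied by \citet{last22}. Our lower bound is an instance of the Bayesian Cram\'er--Rao method \citep{vantrees68,gill95}, which \citet{snyder72} and \citet{bobrovsky76} applied to non-linear filtering. For the upper bound we apply the inequality of \citet{bl76} to the posterior, which is log-concave, as it is for log Gaussian Cox processes \citep{moller98}. The main difficulty is that a severe storm hides its surroundings and leaves a region with almost no information. We control these regions by a moment bound at the critical order $-1$, and average them out by a leave-one-out argument of the type used for resolvents of random matrices. Exact recovery of signals of low complexity from additive noise has been studied by \citet{furstenberg67} and \citet{lev15}. The entropy argument by which we dispense with the storm centres follows the ideas of \citet{rokhlin61}.

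Section~\ref{sec:model} fixes the model and the observations. The bounds \eqref{eq:intro} are stated in Section~\ref{sec:bounds}. In Section~\ref{sec:exact} we identify the part of $\Psi$ that can be recovered exactly and relate it to the tail $\sigma$-field of $Y$. Section~\ref{sec:scale} treats large scales and the kernel estimator, and Section~\ref{sec:discussion} lists what remains open. All proofs are collected in Appendix~\ref{sec:appendix}.

\section{Model specification}\label{sec:model}

We write $o$ for the origin of $\R^d$, $B_r(s)$ for the closed ball of radius $r$ around $s$, and $|\cdot|$ for the volume of a set.

\medskip\noindent\textbf{Cox extremal processes.}
The storm process $X$ is non-negative and sample-continuous. We assume throughout that, for some constants $C_X,R>0$,
\begin{align}\label{eq:storm}
X\le C_X\ind_{B_R(o)}\quad\text{almost surely},\qquad \P(X(o)>0)>0 .
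\end{align}
By continuity this is equivalent to conditions (2.9) and (2.10) of \citet{dss}. Let $W$ be a sample-continuous stationary Gaussian field with mean $m$, covariance function $C$ and variance $\sigma^2=C(o)>0$, and let $\Psi=\exp(W)$. Given $W$, the \emph{storms} $(s_i,u_i,X_i)$ form a Poisson process on $\R^d\times(0,\infty)\times C(\R^d)$ with intensity $\Psi(s)\,\d s\,u^{-2}\d u\,\d\P_X$. The Cox extremal process is
\begin{align*}
Y(t)=\bigvee_{i}u_iX_i(t-s_i),\qquad t\in\R^d .
\end{align*}
The scaling constant $\mu_Y$ of \citet{dss} has been absorbed into $m$. The choice $\Psi\equiv1$ gives a mixed moving maxima process, which we call $Z$. We write $\P_w$ and $\E_w$ for probabilities and expectations given $W=w$.

\medskip\noindent\textbf{Observations.}
Let $K$ be compact and $K_R=K\oplus B_R(o)$. A storm \emph{contributes on $K$} if $u_iX_i(t-s_i)=Y(t)$ for some $t\in K$. These storms form a finite set $\Xi_K$, whose centres form a point process $N_K^Y$ on $K_R$. The $\sigma$-fields $\cD_K=\sigma(\Xi_K)$ increase with $K$, and $\cD$ denotes the $\sigma$-field that they generate. An observer of $\cD$ knows $Y$ everywhere, and also the centre, severity and shape of every contributing storm. The process of all their centres is denoted by $N^Y$.

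\medskip\noindent\textbf{The correcting factor.}
\citet{dss} introduce the factor
\begin{align*}
b_K(s)=\E_X\Big[\sup_{t\in K}\frac{X(t-s)}{Y(t)}\Big],
\end{align*}
where $Y$ is held fixed in the expectation. Let $b(s)$ be the same expression with $\R^d$ in place of $K$. Then $b_K\le b\,\ind_{K_R}$, and $b_K(s)=b(s)$ whenever $B_R(s)\subset K$. This factor appears in the exact likelihood.

\begin{Lemma}[Likelihood, cf.\ \citealp{dombry13}]\label{lem:lik}
Let $w$ and $g$ be continuous functions. On $\cD_K$, the density of $\P_{w+g}$ with respect to $\P_w$ is
\begin{align*}
\Lambda_g=\exp\Big(\int g\,\d N_K^Y-\int(e^{g}-1)\,b_Ke^{w}\,\d s\Big).
\end{align*}
Moreover $\E_w\int g\,\d N_K^Y=\E_w\int g\,b_Ke^w\,\d s$. Hence the Kullback--Leibler divergence on $\cD_K$ is
\begin{align}\label{eq:KL}
\E_w[-\log\Lambda_g]=\E_w\int(e^g-1-g)\,b_Ke^w\,\d s .
\end{align}
\end{Lemma}

We call $J(s)=b(s)\Psi(s)$ the \emph{information field} and put
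\begin{align*}
\gamma=\E J(o),\qquad \gamma_*=\frac1{\E[1/J(o)]},\qquad \Delta(s)=\sup_{t\in B_{2R}(s)}|W(t)-W(s)| .
\end{align*}
By Lemma~\ref{lem:lik}, $\gamma$ is the intensity of $N^Y$. Let $b^Z$ be the variable $b(o)$ for the process $Z$. Then $\gamma_Z=\E b^Z$ is the intensity of the contributing storms of $Z$.

The obvious bound $b^Z\ge\E X(o)/Z(o)$ does not show that $1/b^Z$ is integrable, since $\E Z(o)=\infty$. The bounded support of the storms closes this gap.

\begin{Lemma}[Moments of the Information Field]\label{lem:mom}
\leavevmode
\begin{enumerate}
\item The variable $b^Z$ is not constant, has finite moments of all positive orders, and satisfies $\E[1/b^Z]<\infty$.
\item Given $W$, the variable $J(s)$ depends only on the storms centred in $B_{2R}(s)$, and it lies between $e^{-\Delta(s)}b^Z$ and $e^{\Delta(s)}b^Z$ in the stochastic order.
\item The constants $\gamma$ and $\gamma_*$ do not depend on $m$. They satisfy $0<\gamma_*\le\gamma<\infty$ and
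\[
\gamma/\gamma_*\le \gamma_Z\,\E[1/b^Z]\,\big(\E e^{\Delta(o)}\big)^2 .
\]
\end{enumerate}
\end{Lemma}

\noindent\textbf{Spectral notation.}
Write
\begin{align*}
C(s)=\int e^{i\omega\cdot s}\,\mu(\d\omega),\qquad \mu(\d\omega)=(2\pi)^{-d}f(\omega)\,\d\omega+\mu_{\sing}(\d\omega),
\end{align*}
where $\mu_{\sing}$ is carried by a symmetric Lebesgue null set $S$. Let $\cH$ be the closed linear span of the variables $\phi_s=W(s)-m$ in $L^2(\P)$. The map $\phi_s\mapsto e^{i\omega\cdot s}$ extends to an isometry $\xi\mapsto\tilde\xi$ from $\cH$ onto the Hermitian functions in $L^2(\mu)$.

\section{Bounds for the error of recovery}\label{sec:bounds}

For a linear functional $\xi\in\cH$ and $x>0$ define
\begin{align*}
\MSE(\xi)=\E\Var(\xi\mid\cD),\qquad \cE(\xi,x)=\frac1{(2\pi)^d}\int|\tilde\xi(\omega)|^2\frac{f(\omega)}{1+xf(\omega)}\,\d\omega .
\end{align*}
The first quantity is the least mean squared error among all estimators of $\xi$ based on the contributing storms. The second is the error of the Wiener filter when $W$ is observed in additive white noise of level $1/x$. For $\xi=\phi_o$ we simply write $\MSE$ and $\cE(x)$.

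\begin{Theorem}[Two-sided Bound]\label{thm:bounds}
Assume \eqref{eq:storm}. For every sample-continuous stationary Gaussian field $W$ and every $\xi\in\cH$,
\begin{align*}
\cE(\xi,\gamma)\ \le\ \MSE(\xi)\ \le\ \cE(\xi,\gamma_*)\ \le\ \frac{\gamma}{\gamma_*}\,\cE(\xi,\gamma).
\end{align*}
\end{Theorem}

By Lemma~\ref{lem:lik}, the posterior mean $\E[\xi\mid\cD_K]$ depends only on $Y|_K$ and $N_K^Y$, which are the data used by \citet{dss}. Its error decreases to $\MSE(\xi)$ as $K$ increases to $\R^d$.

\begin{Remark}
The simulation study of \citet{dss} judges an estimate of $\Psi$ only up to a constant factor. The obstruction remains under this convention. If $f$ is not almost everywhere zero, then $\cE(\xi,\gamma)>0$ for every contrast $\xi=W(s)-W(t)$ with $s\ne t$.
\end{Remark}

\section{Exact recovery of the intensity}\label{sec:exact}

We call $\Psi$ \emph{recoverable} if some $\cD_{B_n(o)}$-measurable estimators converge in probability to $\Psi(o)$ as $n\to\infty$. By stationarity and continuity, the whole path of $\Psi$ is then almost surely a function of the observations.

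\begin{Corollary}[Criterion and Critical Decay]\label{cor:exact}
Assume \eqref{eq:storm}.
\begin{enumerate}
\item The intensity $\Psi$ is recoverable if and only if $\mu$ is singular.
\item If $C(s)=O(\|s\|^{-a})$ with $a>d/2$, then $\Psi$ is not recoverable. For every $a<d/2$ there is an isotropic field $W$ with $C(s)=O(\|s\|^{-a})$ for which $\Psi$ is recoverable.
\end{enumerate}
\end{Corollary}

A simple recoverable example in the plane is the random wave model, whose spectral measure is uniform on a circle. In general one part of $W$ can be recovered. Splitting $e^{i\omega\cdot s}$ into its parts on $S$ and off $S$ gives
\[
W=m+W_{\sing}+W_{\ac},
\]
with independent stationary fields $W_{\sing}$ and $W_{\ac}$. They have continuous versions, being conditional expectations of $W-m$ in the space of continuous functions on any compact set. Let
\begin{align*}
\cS=\sigma(W_{\sing}),\qquad \cT=\bigcap_{n\ge1}\sigma\big(Y(t):\|t\|>n\big).
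\end{align*}
In the next theorem all $\sigma$-fields are completed with the $\P$-null sets.

\begin{Theorem}[Recoverable Part]\label{thm:tail}
Assume \eqref{eq:storm}.
\begin{enumerate}
\item We have $\sigma(\Psi)\cap\cD=\cS$ and $\cT\subset\cS$.
\item If almost surely $X(t)<X(o)$ for all $t\ne o$, then $\cT=\cS$.
\end{enumerate}
\end{Theorem}

Suppose that $\mu$ is absolutely continuous. Then no non-constant functional of $\Psi$ can be estimated consistently, and $Y$ has a trivial tail. This includes the Gaussian covariance function, for which $\Psi$ has analytic paths and is determined by its own tail. Part (b) shows that, for storms with a single highest point, everything that can be recovered exactly can be recovered from $Y$ alone. The storm centres need not be identified.

\section{Sharpness at large scales}\label{sec:scale}

We now keep $X$ fixed, replace $W$ by $W(\cdot/\beta)$, and let the scale $\beta$ tend to infinity. The quantities $\MSE_\beta$ and $\gamma_\beta$ refer to the rescaled model, while $C$, $f$ and $\cE$ still refer to $W$. In the rescaled model the lower bound of Theorem~\ref{thm:bounds} equals $\cE(\gamma_\beta\beta^d)$. The arithmetic and harmonic means do not merge in the limit, because $b^Z$ is not constant. The arithmetic mean turns out to be the right one.

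\begin{Theorem}[Exact Asymptotic Error]\label{thm:sharp}
Assume \eqref{eq:storm}, that $f$ is not almost everywhere zero, and that $C(o)-C(s)\le c\|s\|^\alpha$ for some $c,\alpha>0$. Then
\begin{align*}
\MSE_\beta\ \sim\ \cE(\gamma_Z\beta^d)=\frac1{(2\pi)^d}\int\frac{f(\omega)}{1+\gamma_Z\beta^df(\omega)}\,\d\omega,\qquad\beta\to\infty .
\end{align*}
\end{Theorem}

The storm process enters this formula only through the number $\gamma_Z$.

\begin{Corollary}[Whittle--Mat\'ern Model]\label{cor:matern}
Assume \eqref{eq:storm} and let
\[
C(s)=\sigma^2\frac{2^{1-\nu}}{\Gamma(\nu)}\big(\sqrt{2\nu}\|s\|\big)^\nu K_\nu\big(\sqrt{2\nu}\|s\|\big),\qquad 0<\nu<\infty .
\]
Put $q=2\nu+d$ and $c_\nu=\sigma^2(4\pi)^{d/2}(2\nu)^\nu\,\Gamma(q/2)/\Gamma(\nu)$. Then
\begin{align*}
\MSE_\beta\sim\frac{|B_1(o)|}{(2\pi)^d}\,\frac{\pi d/q}{\sin(\pi d/q)}\;c_\nu^{d/q}\,(\gamma_Z\beta^d)^{-2\nu/q}.
\end{align*}
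For $\nu=\infty$, that is $C(s)=\sigma^2e^{-\|s\|^2/2}$, we have
$\MSE_\beta\sim(2\pi)^{-d}|B_1(o)|\,(2d\log\beta)^{d/2}/(\gamma_Z\beta^d)$.
\end{Corollary}

\begin{Remark}
\citet{dss} use a direct sample of the Cox process with intensity $\Psi$ as a benchmark. For such a sample Lemma~\ref{lem:lik} holds with $b_K=\ind_K$, and the proof of Theorem~\ref{thm:bounds} applies with $J=\Psi$. The least error at scale $\beta$ therefore lies between $\cE(e^{m+\sigma^2/2}\beta^d)$ and $\cE(e^{m-\sigma^2/2}\beta^d)$. In the Whittle--Mat\'ern model with $\E\Psi(o)<\gamma_Z$ and large $\beta$, the contributing storms thus allow a smaller error than any estimator based on the benchmark sample.
\end{Remark}

\noindent\textbf{Kernel estimators.}
Let $k$ be a continuous symmetric probability density supported in $B_1(o)$, such as the Epanechnikov kernel, and let $k_h=h^{-d}k(\cdot/h)$. When the window is large enough to make edge corrections vanish, the estimator (4.8) of \citet{dss} at the origin is the first of
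\begin{align*}
\widehat\psi=\frac{\int k_h\,\d N^Y}{b(o)},\qquad\qquad \widetilde\psi=\frac{\int k_h\,\d N^Y}{\int k_h\,b\,\d s}.
\end{align*}
The second also smooths the denominator, as in the occurrence/exposure ratios of survival analysis.

\begin{Proposition}[Inconsistency and a Correction]\label{prop:kernel}
Assume \eqref{eq:storm}, let $\beta\to\infty$, and let the bandwidths $h=h_\beta$ be deterministic.
\begin{enumerate}
\item If $h\to\infty$, then $\int k_h\,\d N^Y\to\gamma_Z$ in probability, and $\widehat\psi/\Psi(o)\to\gamma_Z/b^Z$ in distribution.
\item There are no bandwidths and no constants $c_\beta>0$ for which $c_\beta\widehat\psi/\Psi(o)\to1$ in probability.
\item If $h\to\infty$ and $h/\beta\to0$, then $\widetilde\psi/\Psi(o)\to1$ in probability.
\end{enumerate}
\end{Proposition}

By (a), the smoothed count of storm centres has a limit that does not depend on $\Psi$. In this regime the level of the intensity is carried by the correcting factor, and that factor has to be averaged.

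\section{Discussion}\label{sec:discussion}

For estimating linear functionals of $\log\Psi$, one Cox extremal process is worth no more than an observation in white noise whose precision is the intensity $\gamma$ of the contributing storms. It is worth at least as much as one with precision $\gamma_*$. Unless the spectrum is singular, a larger window cannot remove the error, and a larger mean of $W$ does not change it. Smaller storms do help, and Theorem~\ref{thm:sharp} says by how much.

Our upper bounds concern the posterior mean, which uses the laws of $X$ and $W$. The lower bounds remain valid when these are unknown. For the simpler estimator $\widetilde\psi$ we have shown consistency but not optimality. At a fixed scale we have not located the error within the interval \eqref{eq:intro}. Finally, condition \eqref{eq:storm} excludes untruncated Gaussian storms. It is used for the local dependence of $J$ and, more seriously, to prove that $\gamma_*>0$.

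\appendix
\section{Appendix}\label{sec:appendix}

\subsection{Preliminaries}

The letter $c$ denotes positive constants that may change from line to line. We use the following facts on Gaussian measures \citep{bogachev98}. The supremum of $|W|$ over a compact set has all exponential moments. For $\eta\in\cH$, the function $g_\eta(s)=\langle\eta,\phi_s\rangle$ is bounded and continuous. The Cameron--Martin formula states that
\begin{align}\label{eq:CM}
\E\,t(W+g_\eta)=\E\big[t(W)\,e^{\eta-\|\eta\|^2/2}\big]
\end{align}
for measurable $t$ that are bounded or non-negative. The shift by $g_\eta$ adds $\langle\xi,\eta\rangle$ to each $\xi\in\cH$. If $\eta$ runs through a dense subset of $\cH$, the variables $e^\eta$ span a dense subspace of $L^2(\sigma(W))$.

We also need Theorem~4.1 of \citet{bl76} for linear functions. If a random vector $\zeta$ in $\R^n$ has density $e^{-V}$, where $V$ is $C^2$ with Hessian $V''\ge\Id$, then
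\begin{align}\label{eq:BL}
\Var\langle v,\zeta\rangle\le\E\langle v,V''(\zeta)^{-1}v\rangle,\qquad v\in\R^n .
\end{align}

The next lemma is one half of Szeg\H{o}'s limit theorem, with a singular part allowed. Its proof uses the convexity argument of \citet{berezin72}.

\begin{Lemma}[Eigenvalue Sums]\label{lem:szego}
Let $F:[0,\infty)\to[0,\infty)$ be concave, increasing and Lipschitz, with $F(0)=0$ and $F(x)=o(x)$ as $x\to\infty$. Let $\lambda_j$ be the eigenvalues of the covariance operator of $W$ on $L^2(D)$, where $D=[-L,L]^d$. Then
\[
\limsup_{L\to\infty}\frac1{|D|}\sum_jF(\lambda_j)\le\frac1{(2\pi)^d}\int F(f(\omega))\,\d\omega .
\]
\end{Lemma}

\begin{proof}
Let $(e_j)$ be an orthonormal eigenbasis, and let $p_j(\omega)=|D|^{-1}|\int_De_j(s)e^{i\omega\cdot s}\,\d s|^2$. Then $\sum_jp_j(\omega)=1$ and $(2\pi)^{-d}\int p_j=|D|^{-1}$. By Jensen's inequality,
\[
\frac1{|D|}\sum_jF(\lambda_j)=\frac1{(2\pi)^d}\int\sum_jp_jF(\lambda_j)\,\d\omega\le\frac1{(2\pi)^d}\int F\Big(\sum_jp_j\lambda_j\Big)\d\omega .
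\]
The function $\sum_jp_j\lambda_j$ is the convolution of $(2\pi)^d\mu$ with the Fej\'er kernel of $D$. Write it as $f_L+r_L$, according to the two parts of $\mu$. As $F$ is subadditive, the two terms can be treated separately. Since $f_L\to f$ in $L^1$, we have $\int F(f_L)\to\int F(f)$. Let $U\supset S$ be open with $0<|U|<\infty$. Weak convergence gives $\int_{U^c}r_L\to0$, so $\int_{U^c}F(r_L)\to0$. Finally, Jensen's inequality gives $\int_UF(r_L)\le|U|\,F((2\pi)^d\sigma^2/|U|)$, which tends to zero with $|U|$.
\end{proof}

\subsection{Proofs}

\subsubsection{Proofs for Section~\ref{sec:model}}

By \eqref{eq:storm} there are $a,r>0$ such that $X\ge a$ on $B_r(o)$ with positive probability. Consider the storms with this property whose centres lie in a given ball of diameter $r$. Under $\P_w$ their largest severity is $1/V$, with $V$ exponentially distributed, and
\begin{align}\label{eq:cover}
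Y\ge a/V\quad\text{on that ball}.
\end{align}
Hence $\inf_KY>0$ for compact $K$. Only finitely many storms exceed a given positive level on $K$, so $\Xi_K$ is finite and $Y$ is continuous.

\begin{proof}[Proof of Lemma~\ref{lem:lik}]
Take finitely many of the storms, with upper envelope $y$. They form $\Xi_K$ exactly when $y>0$ on $K$, each of them touches $y$ somewhere on $K$, and all other storms are strictly below $y$ on $K$. The set of storms that violate the last condition has intensity measure
\[
\int\E_X\Big[\sup_{t\in K}\frac{X(t-s)}{y(t)}\Big]e^{w(s)}\,\d s .
\]
By the multivariate Mecke formula, $\Xi_K$ therefore has the density $\exp(\int w\,\d N_K^Y-\int b_Ke^w\,\d s)$ with respect to a measure that does not depend on $w$. This gives $\Lambda_g$.

A storm $(s,u,X)$ that is added to the process contributes on $K$ if and only if $u^{-1}\le\sup_{t\in K}X(t-s)/Y(t)$. The Mecke formula and integration over $u$ and $X$ give the second claim. Equation \eqref{eq:KL} follows from the two claims.
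\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mom}]
(a) Cover $B_R(o)$ by finitely many balls of diameter $r$. By \eqref{eq:cover}, $b^Z$ is at most a constant times the maximum of finitely many exponential variables. So all its positive moments are finite.

The function $\bar X=\E X$ is continuous and supported in $B_R(o)$. Multiplying $X$ by a constant does not change $b^Z$, so we may assume that $\max\bar X=\bar X(t_0)=1$. We have
\[
b^Z\ge\sup_t\bar X(t)/Z(t).
\]
In particular $b^Z$ dominates the exponential variable $1/Z(t_0)$ and is not constant.

For $0<y\le1$ let $H_y=\{\bar X\ge y\}$. Suppose that $b^Z<y^2$. Then $Z>y^{-2}\bar X\ge y^{-1}$ on $H_y$. The storm that attains $Z(t_0)$ has severity at least $(C_Xy^2)^{-1}$. Either this storm exceeds $y^{-2}\bar X$ on all of $H_y$, or there is a second storm of severity at least $(C_Xy)^{-1}$, both being centred in $B_{2R}(o)$. Counting pairs, the second case has probability at most $(C_X|B_{2R}(o)|)^2y^3$. The expected number of storms that exceed $y^{-2}\bar X$ on $H_y$ is
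\[
y^2\int\E\inf_{t\in H_y}\frac{X(t-s)}{\bar X(t)}\,\d s\le y^2\rho(y),\qquad\text{where}\quad\rho(y)=\int\inf_{t\in H_y}\frac{\bar X(t-s)}{\bar X(t)}\,\d s .
\]
Consequently
\begin{align}\label{eq:negmom}
\E[1/b^Z]\le1+2\int_0^1\P(b^Z<y^2)\,\frac{\d y}{y^3}\le c+2\int_0^1\rho(y)\,\frac{\d y}y .
\end{align}
Let $\ell(y)\le2R$ be the length of the smallest interval containing the projection of $H_y$ on the first axis. The infimum in $\rho(y)$ is at most one, as $t_0\in H_y$. If it is at least $\theta\in(0,1)$, then $H_y-s\subset H_{\theta y}$. This forces $\|s\|\le2R$ and confines the first coordinate of $s$ to an interval of length $\ell(\theta y)-\ell(y)$. Thus
\[
\rho(y)\le(4R)^{d-1}\int_0^1\big(\ell(\theta y)-\ell(y)\big)\,\d\theta .
\]
For every $\varepsilon\in(0,1)$,
\[
\int_\varepsilon^1\big(\ell(\theta y)-\ell(y)\big)\frac{\d y}y=\int_{\theta\varepsilon}^{\varepsilon}\ell(y)\frac{\d y}y-\int_\theta^1\ell(y)\frac{\d y}y\le2R\log\frac1\theta .
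\]
The bound is integrable in $\theta$, so \eqref{eq:negmom} is finite.

(b) The value $b(s)$ is determined by $Y$ on $B_R(s)$, hence by the storms centred in $B_{2R}(s)$. Adding storms can only decrease it. Multiplying the intensity by a constant is equivalent in law to multiplying all severities by that constant, which divides $b$ by it. On $B_{2R}(s)$ the intensity lies between the constants $\Psi(s)e^{-\Delta(s)}$ and $\Psi(s)e^{\Delta(s)}$. The monotone coupling of Poisson processes gives the claim.

(c) The same scaling shows that the law of $J$ does not depend on $m$. By (b), $\gamma\le\gamma_Z\E e^{\Delta(o)}$ and $1/\gamma_*\le\E[1/b^Z]\,\E e^{\Delta(o)}$. Jensen's inequality gives $\gamma_*\le\gamma$.
\end{proof}

\subsubsection{Proofs for Section~\ref{sec:bounds}}

We prepare the two bounds by one lemma each. For continuous $g$ put
\[
M_K(g)=\int g\,\d N_K^Y-\int g\,b_K\Psi\,\d s .
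\]

\begin{Lemma}[Score]\label{lem:score}
We have $\E[M_K(g)\mid W]=0$ and $\E M_K(g)^2\le\gamma\int_{K_R}g^2\,\d s$. If $\eta\in\cH$ and $T$ is bounded and $\cD_K$-measurable, then $\E[T\eta]=\E[TM_K(g_\eta)]$.
\end{Lemma}

\begin{proof}
The first claim is part of Lemma~\ref{lem:lik}. Consider $\Lambda_{\theta g}$ with $w=W$, and let $\theta\downarrow0$. The non-negative variables $\theta^{-2}(\Lambda_{\theta g}-1-\log\Lambda_{\theta g})$ converge almost surely to $M_K(g)^2/2$. By \eqref{eq:KL} their means converge to $\frac12\int g^2\,\E[b_K\Psi]\,\d s$. Fatou's lemma gives the second claim.

The variables $(\Lambda_{\theta g}-1)/\theta$ have mean zero and converge almost surely to $M_K(g)$, which also has mean zero. Since $1-x\le-\log x$, their negative parts are bounded, for $\theta\le1$, by the integrable variable $c\,(N_K^Y(\R^d)+\int b_K\Psi\,\d s)$. So their $L^1$ norms converge, and Scheff\'e's lemma gives convergence in $L^1$. Applying \eqref{eq:CM} to $t(w)=\E_wT$ yields
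\[
\E[T\Lambda_{\theta g_\eta}]=\E\big[Te^{\theta\eta-\theta^2\|\eta\|^2/2}\big].
\]
The right derivatives at $\theta=0$ give the last claim.
\end{proof}

Let $a\ge0$ be a bounded measurable function with bounded support. Define the trace class operator $A_a=\int a(s)\langle\,\cdot\,,\phi_s\rangle\phi_s\,\d s$ on $\cH$, and
\begin{align}\label{eq:G}
G_a(\xi)=\langle\xi,(\Id+A_a)^{-1}\xi\rangle=\sup_{\eta\ne0}\frac{\langle\xi,\eta\rangle^2}{\|\eta\|^2+\int a\,g_\eta^2\,\d s}.
\end{align}
Here the $\phi_s$ are fixed vectors in a Hilbert space. When we substitute a random weight, $G_a(\xi)$ is random only through $a$. By \eqref{eq:G}, $G_a(\xi)$ is at most $\|\xi\|^2$ and decreases in $a$. Let $k$ be bounded and vanish where $a$ does. Applying the Cauchy--Schwarz inequality to $\langle\xi,\eta\rangle=\langle\xi-\int k(s)\phi_s\,\d s,\eta\rangle+\int kg_\eta\,\d s$ shows that
\begin{align}\label{eq:test}
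G_a(\xi)\le\Big\|\xi-\int k(s)\phi_s\,\d s\Big\|^2+\int_{\{a>0\}}\frac{k^2}{a}\,\d s .
\end{align}

\begin{Lemma}[Posterior Variance]\label{lem:post}
For every closed cube $D$ and every $\xi\in\cH$ we have $\MSE(\xi)\le\E\,G_{J\ind_D}(\xi)$.
\end{Lemma}

\begin{proof}
Let $K=D\oplus B_R(o)$. Choose an orthonormal basis $(\zeta_j)$ of $\cH$ such that $\xi$ is a multiple of $\zeta_1$. Let $\Pi_n$ be the projection on the span of $\zeta_1,\dots,\zeta_n$, and let
\[
W_n=\E[W\mid\zeta_1,\dots,\zeta_n]=m+\sum_{j\le n}\zeta_j\,g_{\zeta_j}.
\]
If $\cH$ has finite dimension, these sequences are eventually constant. By martingale convergence in $C(K_R)$, almost surely $W_n\to W$ uniformly on $K_R$. By Doob's inequality, $W^*=\sup_n\sup_{K_R}|W_n|$ has all exponential moments.

Fix a value of $\Xi_K$ and put $U(w)=\int b_Ke^w\,\d s-\int w\,\d N_K^Y$. By Lemma~\ref{lem:lik}, the posterior law $Q$ of $W$ has density proportional to $e^{-U(W)}$ with respect to the prior. Let $Q_n$ have density proportional to $e^{-U(W_n)}$. Under $Q_n$, the vector $(\zeta_1,\dots,\zeta_n)$ has a Lebesgue density $e^{-V}$ with $V''=\Id+\Pi_nA_{a_n}\Pi_n$, where $a_n=b_Ke^{W_n}$. By \eqref{eq:BL},
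\[
\Var_{Q_n}(\xi)\le\E_{Q_n}\big\langle\xi,(\Id+\Pi_nA_{a_n}\Pi_n)^{-1}\xi\big\rangle .
\]
The operators $\Pi_nA_{a_n}\Pi_n$ converge in norm to the compact operator $A_{b_K\Psi}$. The integrand on the right is at most $\|\xi\|^2$, and $e^{-U(W_n)}\le\exp(N_K^Y(\R^d)W^*)$. Dominated convergence under the prior gives $\Var_Q(\xi)\le\E_QG_{b_K\Psi}(\xi)$. Now average over $\Xi_K$, and use $\cD_K\subset\cD$ and $b_K\Psi\ge J\ind_D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounds}]
For the lower bound define $\eta\in\cH$ by $\tilde\eta=\tilde\xi\,\ind_{S^c}/(1+\gamma f)$. Then $g_\eta(s)=(2\pi)^{-d}\int e^{-i\omega\cdot s}\tilde\eta f\,\d\omega$, where $\tilde\eta f\in L^1\cap L^2$. By Plancherel's theorem,
\[
\|\eta\|^2+\gamma\int g_\eta^2\,\d s=\frac1{(2\pi)^d}\int|\tilde\xi|^2\frac{f+\gamma f^2}{(1+\gamma f)^2}\,\d\omega=\cE(\xi,\gamma)=\langle\xi,\eta\rangle .
\]
By Lemma~\ref{lem:score}, the variable $\eta-M_K(g_\eta)$ is orthogonal to $L^2(\cD_K)$. Its second moment is at most $\cE(\xi,\gamma)$, and its covariance with $\xi$ equals $\cE(\xi,\gamma)$. The Cauchy--Schwarz inequality gives
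\[
\cE(\xi,\gamma)^2\le\E\Var(\xi\mid\cD_K)\cdot\cE(\xi,\gamma).
\]
Martingale convergence as $K\uparrow\R^d$ proves the first inequality.

For the upper bound take a real $k\in C_c^\infty(\R^d)$ and a cube $D$ containing its support. With $\hat k(\omega)=\int k(s)e^{i\omega\cdot s}\,\d s$, Lemma~\ref{lem:post} and \eqref{eq:test} give
\[
\MSE(\xi)\le\int|\tilde\xi-\hat k|^2\,\d\mu+\frac1{(2\pi)^d\gamma_*}\int|\hat k|^2\,\d\omega .
\]
The functions $\hat k$ are dense in the Hermitian Schwartz functions, hence in the Hermitian functions of $L^2(\mu+\d\omega)$. We may therefore replace $\hat k$ by the function that equals $\tilde\xi$ on $S$ and $\tilde\xi\gamma_*f/(1+\gamma_*f)$ off $S$. The right-hand side then becomes $\cE(\xi,\gamma_*)$. The last inequality of the theorem holds because $x\,\cE(\xi,x)$ increases in $x$.
\end{proof}

\subsubsection{Proofs for Section~\ref{sec:exact}}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
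By martingale convergence, $\Psi$ is recoverable if and only if $\MSE=0$. By Theorem~\ref{thm:bounds} this means $f=0$ almost everywhere, which proves (a).

If $a>d/2$, then $C\in L^2$, so $\mu$ is absolutely continuous. Now let $a<d/2$, and choose $\varepsilon\in(0,1/2)$ with $a\le d/2-\varepsilon$. There is a singular probability measure $\kappa$ on $[1,2]$ whose Fourier transform is $O(|x|^{-1/2+\varepsilon})$ \citep[Chapter~17]{kahane85}. Multiplying $\kappa$ by a smooth function preserves this decay, since the transform is then convolved with a Schwartz function. Let $\mu$ be the mixture, over $\kappa(\d\lambda)$, of the uniform distributions on the spheres of radius $\lambda$. It is singular and compactly supported, so it defines a field with smooth paths. The asymptotics of Bessel functions give
\[
C(s)=c\,\|s\|^{-(d-1)/2}\int\lambda^{-(d-1)/2}\cos\Big(\lambda\|s\|-\frac{(d-1)\pi}4\Big)\kappa(\d\lambda)+O\big(\|s\|^{-(d+1)/2}\big),
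\]
which is $O(\|s\|^{-d/2+\varepsilon})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail}(a)]
Theorem~\ref{thm:bounds} gives $\MSE(W_{\sing}(s))=0$ for all $s$, so $\cS\subset\sigma(\Psi)\cap\cD$.

Conversely, suppose that $E=\{W\in E_0\}$ agrees almost surely with an event $E_1$ of the uncompleted $\sigma$-field $\cD$. Then $\P_w(E_1)=\ind_{E_0}(w)$ for almost all $w$. Take $\eta\in\cH$ such that $\tilde\eta$ vanishes on $S\cup\{f>n\}$ for some $n$. Then $g=g_\eta$ is bounded and square integrable. By \eqref{eq:KL}, the Kullback--Leibler divergence of $\P_w$ from $\P_{w+g}$ on $\cD_K$ is at most $c\int g(s)^2\,\E_wJ(s)\,\d s$. This bound does not depend on $K$. It is finite for almost all $w$, because its mean is $c\gamma\int g^2$. For such $w$ the divergence on $\cD$ is finite too, so $\P_w\ll\P_{w+g}$ on $\cD$.

By \eqref{eq:CM} we also have $\P_{w+g}(E_1)=\ind_{E_0}(w+g)$ for almost all $w$. Absolute continuity now forces $\ind_{E_0}(W+g)=\ind_{E_0}(W)$ almost surely. If $\tilde\xi$ vanishes off $S$, then $\langle\xi,\eta\rangle=0$, and \eqref{eq:CM} gives
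\[
\E\big[\ind_E\,e^{\xi+\eta-\|\eta\|^2/2}\big]=\E\big[\ind_E\,e^\xi\big]=\E\big[\P(E\mid\cS)\,e^{\xi+\eta-\|\eta\|^2/2}\big].
\]
The second equality holds because $\xi$ is $\cS$-measurable and $\eta$ is independent of $\cS$. The sums $\xi+\eta$ are dense in $\cH$. Hence $\ind_E=\P(E\mid\cS)$, that is, $E\in\cS$.

Let $\mathcal N_n$ be generated by $W$ and the storms centred outside $B_{n-R}(o)$. If a bounded variable $T$ depends only on $W$ and on the storms centred in a bounded set, then $\E[T\mid\mathcal N_n]=\E[T\mid W]$ for large $n$. Such variables are dense in $L^2$, so $\bigcap_n\mathcal N_n=\sigma(W)$. The $\sigma$-field $\cG_n=\cS\vee\sigma(Y(t):\|t\|>n)$ is contained in both $\mathcal N_n$ and $\cD$. Therefore
\begin{align}\label{eq:Gn}
\bigcap_n\cG_n=\cS ,
\end{align}
and in particular $\cT\subset\cS$.
\end{proof}

For part (b) we first show that the singular part carries no information per unit volume. We write $I$ for mutual information and $H$ for entropy.

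\begin{Lemma}[Information on the Singular Part]\label{lem:info}
For $K=[-L,L]^d$ we have $I(W_{\sing};\Xi_K)=o(L^d)$ as $L\to\infty$.
\end{Lemma}

\begin{proof}
Let $(\lambda_j,e_j)$ be the eigenpairs of the covariance operator of $W_{\sing}$ on $D=[-L-R,L+R]^d$. Let $V$ be the finite vector of the variables $\int_DW_{\sing}e_j\,\d s+\epsilon_j$ with $\lambda_j>1$, where the $\epsilon_j$ are standard normal and independent of each other and of everything else. The field $g=\E[W_{\sing}\mid V]-W_{\sing}$ is continuous, centred and Gaussian, with variances at most $\sigma^2$. Moreover
\[
I(W_{\sing};V,W_{\ac})\le\frac12\sum_j\log(1+\lambda_j),\qquad\int_D\E g(s)^2\,\d s\le\sum_j\min(\lambda_j,1).
\]
The field $W+g$ is a function of $(V,W_{\ac})$. Hence $I(W_{\sing};\Xi_K\mid V,W_{\ac})$ is at most the expected Kullback--Leibler divergence of $\P_W$ from $\P_{W+g}$ on $\cD_K$. By \eqref{eq:KL} this is at most
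\[
\int_D\E\big[J(s)g(s)^2e^{|g(s)|}\big]\,\d s\le c\int_D\E g(s)^2\,\d s .
\]
Here we used H\"older's inequality, $\E J(o)^4<\infty$ and $\E g(s)^4=3(\E g(s)^2)^2$. The chain rule gives $I(W_{\sing};\Xi_K)\le c\sum_j\log(1+\lambda_j)$. Now apply Lemma~\ref{lem:szego} to $W_{\sing}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail}(b)]
Let $\chi_o$ be the indicator of an event determined by $Y$ on a bounded set. We claim that $\E[\chi_o\mid\cS]$ is $\cT$-measurable.

Fix $l>0$, and let $\chi_z$ be the translate of $\chi_o$ by $lz$, for $z\in\mathbb Z^d$. Let $\cP_l$ be generated by the $\chi_z$ with $z$ before $o$ in the lexicographic order. By the chain rule and stationarity, the entropy per site of $(\chi_z)$ on large boxes converges to $H(\chi_o\mid\cP_l)$. As $\cS$ is translation invariant, the conditional entropy per site given $\cS$ converges to $H(\chi_o\mid\cP_l\vee\cS)$. By Lemma~\ref{lem:info} the two limits agree, so that
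\[
\E[\chi_o\mid\cP_l]=\E[\chi_o\mid\cP_l\vee\cS].
\]
For any $n$ and all large $l$ we have $\cP_l\subset\sigma(Y(t):\|t\|>n)$. Then $\cS\subset\cP_l\vee\cS\subset\cG_n$, and hence
\[
\big\|\E[\chi_o\mid\cP_l]-\E[\chi_o\mid\cS]\big\|_2\le\big\|\E[\chi_o\mid\cG_n]-\E[\chi_o\mid\cS]\big\|_2 .
\]
The right-hand side tends to zero by \eqref{eq:Gn} and reverse martingale convergence. This proves the claim.

Let $B$ be a closed ball and $K=B\oplus B_R(o)$. We apply the claim to the event $E_x=\{\max_BY=\max_KY>x\}$. Each storm is highest only at its centre, so on $E_x$ some storm has its centre in $B$ and $u_iX_i(o)>x$. Conversely, $E_x$ occurs if there is such a storm and no other storm centred in $K_R$ has $u_i>x/C_X$. Therefore
\[
\exp\Big(-\frac{C_X}x\int_{K_R}\Psi\,\d s\Big)\,\E X(o)\int_B\Psi\,\d s\ \le\ x\,\P(E_x\mid W)\ \le\ \E X(o)\int_B\Psi\,\d s .
\]
As $x\to\infty$, the $\cT$-measurable variables $x\,\P(E_x\mid\cS)$ thus converge in $L^1$ to
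\[
\E X(o)\int_B\E[\Psi(s)\mid\cS]\,\d s=c\int_Be^{W_{\sing}(s)}\,\d s .
\]
Since $B$ is arbitrary, $W_{\sing}$ is $\cT$-measurable.
\end{proof}

\subsubsection{Proofs for Section~\ref{sec:scale}}

In this subsection $J$, $\Delta$, $\phi_s$, $A_a$ and $G_a$ refer to the rescaled model, with $\beta\ge1$. The variable $\Delta(o)$ decreases to zero as $\beta\to\infty$. By Lemma~\ref{lem:mom} and dominated convergence, each positive moment of $J(o)$ is bounded in $\beta$, and
\begin{align}\label{eq:limits}
\E\big|\E[J(o)\mid W]-\gamma_Z\big|\to0,\qquad\gamma_\beta\to\gamma_Z,\qquad J(o)\to b^Z\ \text{in distribution}.
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
The absolutely continuous part of the spectrum of $W(\cdot/\beta)$ has density $\beta^df(\beta\omega)$. So Theorem~\ref{thm:bounds} gives $\MSE_\beta\ge\cE(\gamma_\beta\beta^d)$. Since $\cE(x)$ decreases and $x\,\cE(x)$ increases,
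\begin{align}\label{eq:poly}
\cE(\gamma_\beta\beta^d)\sim\cE(\gamma_Z\beta^d)\ge\beta^{-d}\cE(\gamma_Z)>0 .
\end{align}
It remains to prove a matching upper bound. Fix $\varepsilon\in(0,1)$. Let $D=[-L,L]^d$ and $a=J\ind_D$, and abbreviate $G_a(\phi_s)$ to $G_a(s)$. This is at most $\sigma^2$.

\emph{Step 1: a weighted bound.} With $F(x)=x/(1+x)$ we have $\int_DJ(s)G_a(s)\,\d s=\tr F(A_a)$. Let $(e_j)$ be an orthonormal eigenbasis of $A_{\ind_D}$. Its non-zero eigenvalues $\lambda_j$ are those of the covariance operator on $L^2(D)$, and $\E\langle e_j,A_ae_j\rangle=\gamma_\beta\lambda_j$. We apply Jensen's inequality to the spectral decomposition of $A_a$ and then to the expectation, and obtain
\[
\E\tr F(A_a)\le\sum_j\E F(\langle e_j,A_ae_j\rangle)\le\sum_jF(\gamma_\beta\lambda_j).
\]
By Lemma~\ref{lem:szego},
\begin{align}\label{eq:weighted}
\limsup_{L\to\infty}\frac1{|D|}\int_D\E[J(s)G_a(s)]\,\d s\le\gamma_\beta\,\cE(\gamma_\beta\beta^d).
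\end{align}

\emph{Step 2: removing the weight.} Let $a_s$ equal $a$ outside $B_{4R}(s)$ and zero on that ball. Put
\[
\tau_s=\int_{B_{4R}(s)}J(t)\,G_{a_s}(t)\,\d t .
\]
By \eqref{eq:G}, $g_\eta(t)^2\le G_{a_s}(t)\langle\eta,(\Id+A_{a_s})\eta\rangle$ for all $\eta$. Integration against $a-a_s$ gives $\Id+A_a\le(1+\tau_s)(\Id+A_{a_s})$. Hence
\[
G_a(s)\le G_{a_s}(s)\le(1+\tau_s)\,G_a(s).
\]
By Lemma~\ref{lem:mom}(b), $J(s)$ and $a_s$ are conditionally independent given $W$, and $\E[J(s)\mid W]\ge\gamma_Ze^{-\Delta(s)}$. By Lemma~\ref{lem:post} and stationarity, $\E G_a(s)\ge\MSE_\beta$. It follows that
\begin{align}\label{eq:cavity}
\begin{split}
\gamma_Ze^{-\varepsilon}\big(\MSE_\beta-\sigma^2\P(\Delta(s)>\varepsilon)\big)&\le\E[J(s)G_{a_s}(s)]\\
&\le(1+\varepsilon)\,\E[J(s)G_a(s)]+\sigma^2\,\E\big[J(s)\ind_{\{\tau_s>\varepsilon\}}\big].
\end{split}
\end{align}

\emph{Step 3: the error terms.} Call a quantity negligible if it is $O(\beta^{-p})$ for every $p$, uniformly in $L$ and in all $s$ with $B_{\sqrt\beta}(s)\subset D$. By Kolmogorov's criterion, the H\"older constant of $W$ of order $\alpha/4$ on a unit ball has finite moments of all orders. So, outside an event of negligible probability, the oscillation of $W(\cdot/\beta)$ on $B_{2\sqrt\beta}(s)$ is at most $\varepsilon$. For large $\beta$ this implies
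\begin{align}\label{eq:flat}
\Delta(t)\le\varepsilon\quad\text{for all }t\in B_{\sqrt\beta}(s).
\end{align}
In particular $\P(\Delta(s)>\varepsilon)$ is negligible.

For large $\beta$, choose $n\ge c\sqrt\beta$ unit cubes $Q_1,\dots,Q_n$ in $B_{\sqrt\beta}(s)\setminus B_{4R}(s)$ at mutual distances greater than $4R$. Let $Q$ be their union. Given $W$, the integrals $\int_{Q_i}J$ are independent. On the event \eqref{eq:flat}, Jensen's inequality and Lemma~\ref{lem:mom} give
\[
\E\Big[\Big(\int_{Q_i}J\Big)^{-1}\,\Big|\,W\Big]\le\int_{Q_i}\E[1/J(t)\mid W]\,\d t\le c_1:=e\,\E[1/b^Z].
\]
Each integral is then at least $1/(2c_1)$ with conditional probability at least $1/2$. By Hoeffding's inequality, $\int_QJ\ge n/(8c_1)$ outside an event of negligible probability. When this holds, \eqref{eq:test} with $k=J\ind_Q/\int_QJ$ shows that, for all $t\in B_{4R}(s)$,
\[
G_{a_s}(t)\le\sup_{t'\in Q}\|\phi_t-\phi_{t'}\|^2+\Big(\int_QJ\Big)^{-1}\le c\,\big(\beta^{-\alpha/2}+\beta^{-1/2}\big).
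\]
All moments of $\int_{B_{4R}(s)}J$ are bounded in $\beta$, so $\P(\tau_s>\varepsilon)$ is negligible by Markov's inequality. By the Cauchy--Schwarz inequality, so is the last term of \eqref{eq:cavity}.

\emph{Step 4: conclusion.} Average \eqref{eq:cavity} over all $s$ with $B_{\sqrt\beta}(s)\subset D$, and let $L\to\infty$. By \eqref{eq:weighted} and Step~3,
\[
\gamma_Ze^{-\varepsilon}\MSE_\beta\le(1+\varepsilon)\,\gamma_\beta\,\cE(\gamma_\beta\beta^d)+O(\beta^{-d-1}).
\]
With \eqref{eq:limits} and \eqref{eq:poly} this gives $\limsup_{\beta\to\infty}\MSE_\beta/\cE(\gamma_Z\beta^d)\le(1+\varepsilon)e^\varepsilon$. Finally let $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:matern}]
These covariance functions satisfy the assumptions of Theorem~\ref{thm:sharp}. For finite $\nu$ we have $f(\omega)=c_\nu(2\nu+\|\omega\|^2)^{-q/2}$. The substitution $\omega=(c_\nu x)^{1/q}v$ and dominated convergence give, as $x\to\infty$,
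\[
\cE(x)\sim\frac{c_\nu^{d/q}x^{-2\nu/q}}{(2\pi)^d}\int_{\R^d}\frac{\d v}{1+\|v\|^q}=\frac{c_\nu^{d/q}x^{-2\nu/q}}{(2\pi)^d}\,|B_1(o)|\,\frac{\pi d/q}{\sin(\pi d/q)} .
\]
For $\nu=\infty$ we have $f(\omega)=\sigma^2(2\pi)^{d/2}e^{-\|\omega\|^2/2}$. After the substitution $\omega=(2\log x)^{1/2}v$, the function $xf/(1+xf)$ converges in $L^1(\d v)$ to the indicator of the unit ball. Hence $\cE(x)\sim(2\pi)^{-d}|B_1(o)|(2\log x)^{d/2}/x$. In both cases put $x=\gamma_Z\beta^d$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:kernel}]
Let $K=B_{h+R}(o)$. On $B_h(o)$ we have $N_K^Y=N^Y$ and $b_K=b$.

(a) Lemma~\ref{lem:score} and Lemma~\ref{lem:mom}(b) give
\begin{align*}
\E\Big(\int k_h\,\d N^Y-\int k_hJ\,\d s\Big)^2&\le\gamma_\beta\|k_h\|_\infty,\\
\E\Var\Big(\int k_hJ\,\d s\,\Big|\,W\Big)&\le\E J(o)^2\,|B_{4R}(o)|\,\|k_h\|_\infty .
\end{align*}
Both bounds tend to zero as $h\to\infty$. By \eqref{eq:limits}, $\int k_hJ\,\d s$ and $\int k_h\,\d N^Y$ therefore converge in probability to $\gamma_Z$. Since $\widehat\psi/\Psi(o)=\int k_h\,\d N^Y/J(o)$, the limit law follows from \eqref{eq:limits}.

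(b) Passing to a subsequence, we may assume that $h\to\infty$ or that $h$ is bounded. In the first case the claim follows from (a), because $\gamma_Z/b^Z$ is not constant. In the second case $\widehat\psi$ is $\cD_{K'}$-measurable for a fixed compact set $K'$. Suppose that $c_\beta\widehat\psi/\Psi(o)\to1$. Put $T=\ind_{\{c_\beta\widehat\psi>e^m\}}$, $T_0=\ind_{\{\phi_o>0\}}$ and $M=M_{K'}(g_{\phi_o})$. Then $\|T-T_0\|_2\to0$. Since $|g_{\phi_o}|\le\sigma^2$, Lemma~\ref{lem:score} shows that $\E M^2$ stays bounded and that
\[
\E[T\phi_o]=\E[TM]=\E[(T-T_0)M]\to0 .
\]
But $\E[T\phi_o]$ converges to $\E[T_0\phi_o]=\sigma/\sqrt{2\pi}>0$, a contradiction.

(c) If $h/\beta\to0$, then $\Psi(o)/\Psi(s)\to1$ uniformly on $B_h(o)$, almost surely. Hence $\Psi(o)\int k_hb\,\d s=\int k_h(s)J(s)\,\Psi(o)/\Psi(s)\,\d s$ converges in probability to $\gamma_Z$. By (a), so does the numerator of $\widetilde\psi$.
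\end{proof}

\end{document}
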